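# Matrix Formulas for Rényi Entropy of Hidden Markov Models at Fractional Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

For integer orders $\alpha\ge 2$, the Rényi entropy of the first $n$ outputs of a hidden Markov model (HMM) can be read off the $n$-th power of one matrix. We ask at which other orders a given model has such a formula. We answer this for all rational orders and all finite models, with no positivity assumptions.

Each model with $d$ states has an *index* $q\in\{0,\dots,d-1\}$, and a rational order $\alpha>0$ has a formula exactly when $q\alpha$ is an integer. At every other rational order, the generating function of the underlying power sums satisfies no algebraic differential equation. The index is $0$ exactly when an unambiguous weighted automaton computes the output probabilities. Every positive integer is also an index, so some models have a formula at order $1/2$ and none at order $1/3$.

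Among all real orders, almost every model with at least two states and two symbols has formulas only at the integers. For arbitrary models, the extension of the classification to irrational orders is conditional on Schanuel's conjecture.

## 1 Introduction

### 1.1 Rényi Entropy of Hidden Markov Processes

An HMM with $d$ states over a finite alphabet $\mathcal Z$ consists of an initial distribution $\mu$ and non-negative $d\times d$ matrices $A_z$, $z\in\mathcal Z$, whose sum is stochastic. Its output $Z_1,Z_2,\dots$ begins with the word $w=z_1\cdots z_n$ with probability
$$p(w)=\mu^TA_w\mathbf 1,\qquad A_w=A_{z_1}\cdots A_{z_n}.$$
The usual description by transition and emission probabilities is the case $A_z(x,x')=p(z|x)\,p(x'|x)$. For $\alpha>0$ put
$$\mathsf{CP}_\alpha(n)=\sum_{w\in\mathcal Z^n}p(w)^\alpha .$$
For $\alpha\neq1$, the Rényi entropy of the first $n$ outputs is $H_\alpha(Z_1^n)=\frac1{1-\alpha}\log \mathsf{CP}_\alpha(n)$.

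We call the order $\alpha$ **solvable** for the model if there are a finite complex matrix $B$ and vectors $x,y$ with
$$\mathsf{CP}_\alpha(n)=x^TB^ny\qquad\text{for all }n\ge0. \tag{1}$$
They may depend on the model and on $\alpha$ in any way. The order $1$ is trivially solvable, which says nothing about Shannon entropy.

Breitner and Skorski [BS17] proved that every integer order is solvable, by letting $\alpha$ independent copies of the model collide. For a visible Markov chain every real order is solvable, by raising the transition probabilities to the power $\alpha$ [RAC01]. These two mechanisms look unrelated, which suggests the following question.

> *What can the set of solvable orders of a fixed HMM be? Is there anything between the integers and all orders?*

### 1.2 Summary of Results and Related Works

We show that the solvable rational orders are either all positive rationals or the multiples of a single fraction $1/q$. Every $q$ occurs. The results concern the finite-length entropies. We make no claim about formulas for the entropy rate alone, which [BS17] lists as open at non-integer orders.

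Replicated transfer matrices for integer orders also appear in [BCCJM16]. At general orders there are approximations of the rate [WLXH22]. We know of no earlier result that rules out (1) for a given model, or that produces it at some fractional orders only. Table 1 gives a comparison.

| Work | Models | Orders | Result |
|---|---|---|---|
| [RAC01] | Markov chains | real | formula by entrywise powers |
| [BS17] | all HMMs | integer | formula by tensor powers |
| [WLXH22] | HMMs, under positivity assumptions | real | approximation of the rate |
| **this paper** | all HMMs | rational | exact criterion for a formula |
| **this paper** | almost all HMMs | real | formulas at integers only |

*Table 1. Formulas for Rényi entropy.*

The proofs rest on Zannier's theorem about roots of linear recurrences [Zan00] and on Bell and Smertnig's characterization of unambiguous automata [BeSm21]. We also adapt a graph construction of Hrushovski, Ouaknine, Pouly and Worrell [HOPW18]. Over $\mathbb Q$, the fact that unambiguity can be tested by repeating one word at a time is proved in [Pre26, Theorem 1.1]. It corresponds to our case $q=0$.

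### 1.3 Results and Techniques

#### 1.3.1 The index of a model

The probabilities $p(ut^nv)$, in which one word $t$ is repeated, are combinations of terms $n^k\lambda^n$. After replacing $t$ by a power, we can regard such a combination as a Laurent polynomial. The **index** $q$ of the model is the greatest common divisor of the orders of all zeros of the nonzero polynomials obtained in this way. It is $0$ if there are no zeros. Definition 3 gives the details.

A function on words is *recognizable* if it has the form $w\mapsto x^TB_wy$ for some matrices $B_z$. The model is *unambiguous* if $p$ has such a representation in which, for each $w$, at most one path of indices contributes a nonzero term.

**Theorem 1 (Classification of rational orders).** *For an HMM with $d$ states and index $q$, consider the following conditions on $\alpha>0$.*

- *(a) $q\alpha$ is an integer.*
- *(b) The function $w\mapsto p(w)^\alpha$ is recognizable.*
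- *(c) The order $\alpha$ is solvable.*
- *(d) The series $\sum_n\mathsf{CP}_\alpha(n)s^n$ satisfies a nontrivial algebraic differential equation.*
- *(e) The numbers $\mathsf{CP}_\alpha(n)$ lie in a finitely generated extension of $\mathbb Q$.*

*For rational $\alpha$ all five conditions are equivalent. For every real $\alpha$, conditions (a) and (b) are equivalent. Moreover $q\le d-1$, and $q=0$ if and only if the model is unambiguous.*

**Remark (More general formulas).** Condition (e) holds whenever $\mathsf{CP}_\alpha(n)$ can be obtained from finitely many constants by arithmetic operations, however many. At rational orders, such a scheme therefore exists only when a matrix formula does.

For necessity, we use that a sum of positive radicals lies in a field only if each term does. This passes from the sums $\mathsf{CP}_\alpha(n)$ to individual words, where Zannier's theorem applies. For sufficiency, we show that $p(uv)^{1/q}$ has finite rank as a function of $(u,v)$. The proof is in Section 3.4.

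#### 1.3.2 Irrational orders

**Theorem 2 (Real orders).**

1. *If $q\ne0$, then for each $N$ only finitely many real $\alpha>0$ satisfy (1) with a matrix of size at most $N$.*
2. *Let $d\ge2$ and $|\mathcal Z|\ge2$. For Lebesgue-almost every choice of initial, transition and emission probabilities, the solvable real orders are exactly the positive integers.*
3. *If Schanuel's conjecture holds, then (a)–(e) are equivalent for every HMM and every real $\alpha>0$.*

Parts 1 and 2 are unconditional. In Part 2, one null set serves for all orders at once. The proof is in Section 3.5.

#### 1.3.3 Key lemmas: positive roots and repeated words

Algebra produces a root of $p$ only up to roots of unity, while entropy needs the positive root. This difference matters. The square of $|w|_0-|w|_1$, the difference of two letter counts, is recognizable. Its positive square root is not, because the matrix $(|i-j|)_{i,j}$ has infinite rank. Non-negative matrices exclude this behaviour.

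**Lemma 1 (Positive roots).** *Let $S,S'$ be Zariski closed sets of complex $d\times d$ matrices, and let $b,r\ge1$. Suppose that for all $k$, all $B_1,\dots,B_k\in S$ and all $B'_1,\dots,B'_k\in S'$, the matrix $(\mu^TB_iB'_j\mathbf 1)_{i,j}$ is the entrywise $b$-th power of a matrix of rank at most $r$. Then the non-negative root $(\mu^TBB'\mathbf 1)^{1/b}$ has finite rank as a function of the non-negative matrices $B\in S$ and $B'\in S'$.*

The second lemma explains why repeated words control the whole model, even when the $A_z$ are singular.

**Lemma 2 (Finitely many repeated words suffice).** *There are words $t_1,\dots,t_k$ such that every $A_w$ lies in the Zariski closure of $\{A_{t_1}^{n_1}\cdots A_{t_k}^{n_k}: n_i\ge0\}$.*

The proofs are in Sections 3.1 and 3.2.

### 1.4 Examples and Applications

#### 1.4.1 Example: one repeated symbol

In the three-state example of [BS17], let $a$ be the colour shared by states 1 and 3. Then
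$$p(a^n)=\tfrac13\left(0.9^{\,n-1}+0.4^{\,n-1}\right).$$
This is a linear form in $T_1=0.9^n$ and $T_2=0.4^n$, and its zeros are simple. Hence $q=1$, and the tensor formula of [BS17] already covers every solvable rational order of this model.

By the bound $q\le d-1$, the same holds for every two-state model that is not unambiguous.

#### 1.4.2 Models solvable at fractional orders

**Theorem 3 (Every index occurs).** *For each $q\ge1$ there is an HMM of index $q$ with $2q+1$ states, $q+1$ symbols and strictly positive matrices $A_z$.*

For $q=2$, a $3\times3$ matrix gives $H_{1/2}(Z_1^n)$, the entropy that governs expected guessing time [Ari96]. No finite matrix gives $H_{1/3}(Z_1^n)$ for the same model.

These models emit on transitions, and we do not require them to be stationary. Storing the emitted symbol in the state puts them in transition–emission form. The construction is in Appendix A.

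#### 1.4.3 A binary chain under symmetric noise

For the most studied HMM we can settle all real orders unconditionally.

**Theorem 4.** *Let a stationary symmetric binary Markov chain with flip probability $\delta\in(0,1)\setminus\{\frac12\}$ be observed through a binary symmetric channel with error probability $\epsilon\in(0,\frac12)$. A real order $\alpha>0$ is solvable if and only if it is an integer.*

The proof is in Appendix B.

## 2 Preliminaries

**Definition 1 (Rank).** The rank of a function on a product of two sets is the supremum of the ranks of its finite submatrices.

A function $f$ on words is recognizable if and only if $(u,v)\mapsto f(uv)$ has finite rank [BR11, Chapter 2]. In particular, $\alpha$ is solvable if and only if the Hankel matrix $(\mathsf{CP}_\alpha(i+j))_{i,j\ge0}$ has finite rank. Products of recognizable functions are recognizable, by tensoring.

**Definition 2 (Exponential polynomials).** An exponential polynomial is a finite linear combination of sequences $n^k\lambda^n$ with $\lambda\in\mathbb C^*$. The $\lambda$ that occur are its *bases*. Let $\Lambda\subset\mathbb C^*$ be a free abelian group with basis $\tau_1,\dots,\tau_s$. Put
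$$R_\Lambda=\mathbb C[Y,T_1^{\pm1},\dots,T_s^{\pm1}],\qquad \Omega_\Lambda=\mathbb C\times(\mathbb C^*)^s,\qquad \xi(n)=(n,\tau_1^n,\dots,\tau_s^n).$$
We identify $f\in R_\Lambda$, a function on $\Omega_\Lambda$, with the sequence $f(n)=f(\xi(n))$.

The sequences $n^k\lambda^n$ are linearly independent on every tail of $\mathbb N$. So the identification is injective, and the points $\xi(n)$, $n\ge1$, are Zariski dense.

The rings $R_\Lambda$ and their tensor products have unique factorization. Their units are the nonzero multiples of monomials in the $T$ variables. Up to a unit, an irreducible element $P$ is an irreducible polynomial other than a $T$ variable, and we always normalize it in this way. If a variable $y$ occurs in $P$, then $P$ does not divide $\partial P/\partial y$.

**Fact 1 (Common ring).** *Let $0\ne f\in R_\Lambda$ and let $g$ be an exponential polynomial. There are $e\ge1$ and $\Lambda'$ such that $f(en)$ and $g(en)$ belong to $R_{\Lambda'}$, and $f(en)$ has the same set of vanishing orders as $f$.*

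*Proof.* Let $\Lambda_1$ be generated by $\Lambda$ and the bases of $g$. Let $e$ be the order of its torsion subgroup, and let $\Lambda'$ be its subgroup of $e$-th powers. The map $\tau\mapsto\tau^e$ embeds $\Lambda$ in $\Lambda'$. Together with $Y\mapsto eY$, it induces a surjective submersion $\Omega_{\Lambda'}\to\Omega_\Lambda$ that pulls $f$ back to $f(en)$. Submersions preserve vanishing orders. ∎

**Definition 3 (Index).** A word $t$ is *stable* if $\operatorname{rank}A_t^2=\operatorname{rank}A_t$ and the nonzero eigenvalues of $A_t$ generate a torsion-free group $\Lambda$. Every word has a stable power. For stable $t$, the Jordan form shows that the entries of $A_t^n$, $n\ge1$, are elements of $R_\Lambda$. We write $\Omega_t=\Omega_\Lambda$.

For words $u,v$, the element of $R_\Lambda$ given by $n\mapsto p(ut^nv)$ is a *pumping polynomial*. The *index* $q$ is the greatest common divisor of the vanishing orders of all nonzero pumping polynomials at all points of their domains. It is $0$ if none of them has a zero.

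We use three results from the literature. A finitely generated field means a finitely generated extension of $\mathbb Q$.

- **Zannier** [Zan00], using a reduction from [RvdP87]. If $f$ is an exponential polynomial and all $f(n)$, $n\ge1$, are $b$-th powers in a finitely generated field, then $f=g^b$ for an exponential polynomial $g$.
- **Bell and Smertnig** [BeSm21, Theorem 1.2]. A recognizable function whose nonzero values lie in a finitely generated multiplicative group has an unambiguous representation.
- **Hurwitz** [Hur89]; see also [DL84]. The coefficients of a complex power series satisfying a nontrivial algebraic differential equation lie in a finitely generated field.

## 3 Main results

### 3.1 Proof of Lemma 1

The non-negative matrices in $S$ with a given pattern of zero entries form a semialgebraic set. Such a set is a finite disjoint union of connected real-analytic manifolds [BCR98, Proposition 2.9.10]. The same holds for $S'$. It therefore suffices to bound the rank on a product $U\times U'$ of two such manifolds.

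By non-negativity, whether $\mu^TBB'\mathbf 1$ vanishes depends only on the zero patterns of $B$ and $B'$. So on $U\times U'$ it is either identically zero or everywhere positive. Assume the latter. Its positive $b$-th root $\gamma$ is then analytic.

Fix $k$, and consider the matrix $G=(\gamma(B_i,B'_j))_{i,j\le k}$ as an analytic function on the connected manifold $U^k\times U'^k$. Let $\circ$ denote the entrywise product. By hypothesis, at each point there is a matrix $E$ of $b$-th roots of unity with $\operatorname{rank}(E\circ G)\le r$.

There are finitely many possible $E$, and each works on the zero set of an analytic function. These zero sets cover a connected manifold, so one $E$ works everywhere.

At a point with $B_1=\dots=B_k$ and $B'_1=\dots=B'_k$, all entries of $G$ are equal and positive. Hence $\operatorname{rank}E\le r$. At every point we then have
$$\operatorname{rank}G=\operatorname{rank}\big(\overline E\circ(E\circ G)\big)\le r^2 ,$$
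and this bound does not depend on $k$. ∎

### 3.2 Proof of Lemma 2

Let $\Gamma$ be the set of all $A_w$. Call a set of matrices *tame* if it lies in the Zariski closure of some set $\{A_{t_1}^{n_1}\cdots A_{t_k}^{n_k}:n_i\ge0\}$. Finite subsets of $\Gamma$ are tame. So are closures, finite products and finite unions of tame sets. We must show that $\Gamma$ is tame.

Suppose $h$ satisfies $\operatorname{rank}h^2=\operatorname{rank}h=r\ge1$. The matrices with the same row and column spaces as $h$ then form an algebraic group $\mathrm{GL}(h)\cong \mathrm{GL}_r(\mathbb C)$.

**Claim 1.** *If $H\subset\Gamma\cap\mathrm{GL}(h)$ is a nonempty semigroup, its Zariski closure $G$ in $\mathrm{GL}(h)$ is a tame group.*

*Proof.* A nonempty closed subsemigroup of an algebraic group is a group.

The entries of $\Gamma$ lie in a finitely generated field $K$. The eigenvalues of any $g\in H$ generate an extension of $K$ of degree at most $d!$. As in Schur's argument for torsion linear groups, the orders of all roots of unity in such extensions divide one integer $N$. So the nonzero eigenvalues of $g^N$ generate a torsion-free group. By Section 2, the closure $C_g\subset G$ of $\{g^{Nn}:n\ge1\}$ is irreducible. It is therefore a connected tame group.

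Choose a finite product of groups $C_g$ whose closure $C$ in $G$ has maximal dimension. The closure of $CC_g$ is irreducible and contains $C$, so it equals $C$. Thus $C$ is a tame group containing $g^N$ for all $g\in H$, and by density for all $g\in G$.

The $N$-th power map has invertible differential at the identity. Hence $\dim C=\dim G$, and $C$ has finite index in $G$. Every coset meets the dense set $H$, so $G$ is tame. ∎

We now prove the following by induction on $r$: *if $\mathcal A\subset\Gamma$ is tame and its members have rank at most $r$, then the semigroup generated by $\mathcal A$ is tame.* The case $r=0$ is trivial, and $r=d$ gives the lemma.

Let $\mathcal R$ be the set of products of members of $\mathcal A$ that have rank $r$. It suffices to show that $\mathcal R$ is tame. Indeed, read any product from the left, and cut it whenever the current block drops below rank $r$. The completed blocks lie in the tame set $(\mathcal R\cup\{I\})\mathcal A$ and have rank less than $r$, so the induction hypothesis applies to them. The remainder lies in $\mathcal R\cup\{I\}$.

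Following [HOPW18, Section 6], form a graph on the rank-$r$ members of $\mathcal A$. The $r$-th exterior power of a vertex $a$ is a column $c(a)$ times a row $\rho(a)$, both of length $D=\binom dr$. Draw an edge $a\to a'$ when $\rho(a)c(a')\ne0$. Then $\mathcal R$ consists of the products along walks.

Suppose $a_i\to a_i'$ are edges for $i\le k$, and $a_i\not\to a'_j$ whenever $i>j$. The matrix $(\rho(a_i)c(a'_j))$ is triangular and invertible, so $k\le D$. This has three consequences.

1. A shortest walk of positive length between two given vertices has at most $D$ edges. (List its edges in reverse order.)
2. At most $D$ strongly connected components contain an edge. (Take one edge from each, in topological order.)
3. A walk changes component at most $2D$ times. (Take every second edge at which it does.)

So it suffices to show that the products along walks inside one component with an edge form a tame set.

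Let $h$ be the product around a fixed cycle in that component, so that $\operatorname{rank}h^2=r$. Let $H$ consist of the products along walks that begin and end with this cycle. It is a subsemigroup of $\mathrm{GL}(h)$, and Claim 1 gives a tame group $G\supset H$.

Let $W=a_1\cdots a_n$ be the product along a walk in the component. By consequence 1, there are products of uniformly bounded length
$$X=a_1\cdots h,\qquad X'=h\cdots,\qquad V=h\cdots a_n,\qquad V'=\cdots h$$
such that $X'X$, $VV'$ and $X'WV'$ are products along walks. These three lie in $H$. Taking inverses in $G$, we have
$$X(X'X)^{-1}X'X=X,\qquad VV'(VV')^{-1}V=V.$$
Now $W$ has the column space of $X$ and the row space of $V$. Therefore
$$W=X\,(X'X)^{-1}(X'WV')(VV')^{-1}\,V\in XGV .$$
Products of boundedly many members of $\mathcal A$ form a tame set, so this completes the induction. ∎

### 3.3 Obstructions from one repeated word

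**Lemma 3.**

1. *If all $p(w)^{1/b}$ lie in a finitely generated field, then $b$ divides $q$.*
2. *If $p^\alpha$ is recognizable for an irrational $\alpha>0$, then $q=0$.*

*Proof.* Let $f(n)=p(ut^nv)$ be a nonzero pumping polynomial.

In Part 1, Zannier's theorem gives $f=g^b$. By Fact 1, all vanishing orders of $f$ are divisible by $b$.

For Part 2 we show that $f$ has no zeros. For an exponential polynomial $h$, let $\|h\|$ be the largest modulus of a base, with $\|0\|=0$. If $h\neq0$, then $\limsup |h(n)|/(n^j\|h\|^n)$ is finite and positive for some integer $j\ge0$.

Delete the states that lie on no path of $A_t$ from the support of $\mu^TA_u$ to the support of $A_v\mathbf 1$. The remaining submatrix has spectral radius $\lambda=\|f\|>0$. It is a union of strongly connected components, so its eigenvalues are eigenvalues of $A_t$.

By Perron–Frobenius theory, $\lambda$ is one of these eigenvalues, and all those of modulus $\lambda$ are $\lambda$ times roots of unity. Stability leaves only $\lambda$ itself. Hence $f(n)\sim cn^k\lambda^n$ with $c>0$.

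For large $n$, the sequence $g(n)=f(n)^\alpha$ is an exponential polynomial. So $k\alpha$ is an integer, which forces $k=0$. Divide $f$ by $c\lambda^n$ and $g$ by $(c\lambda^n)^\alpha$, and pass to a common ring by Fact 1. Then $f=1+\varepsilon$ with $\theta=\|\varepsilon\|<1$. The binomial series gives
$$\|g-s_J\|\le\theta^J,\qquad s_J=\sum_{j<J}\binom\alpha j\varepsilon^j .$$

Let $\partial$ be one of the derivations $\partial/\partial Y$ and $T_i\,\partial/\partial T_i$. These do not increase $\|\cdot\|$. Also, $f\,\partial s_J-\alpha s_J\,\partial f$ is a constant multiple of $\varepsilon^{J-1}\partial\varepsilon$. So $\|f\,\partial g-\alpha g\,\partial f\|\le\theta^J$ for every $J$, and therefore
$$f\,\partial g=\alpha\, g\,\partial f .$$

Suppose an irreducible $P$ has multiplicity $m\ge1$ in $f$ and multiplicity $m'$ in $g$. Choose $\partial$ with $P\nmid\partial P$. Dividing the identity by $P^{m+m'-1}$ and reducing modulo $P$ gives $m'=\alpha m$. This is impossible, so $f$ is a unit. ∎

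### 3.4 Proof of Theorem 1

**Necessity.** Summing over words gives (b)⇒(c), with $B=\sum_zB_z$. Under (c) the generating function is rational, which gives (d). Hurwitz's theorem gives (d)⇒(e). These implications hold for all real $\alpha$.

Assume (e), with $\alpha=a/b$ in lowest terms. We use a classical argument about real radicals (compare [Mor53]). Let $K$ be a finitely generated field containing the parameters of the model and all $\mathsf{CP}_\alpha(n)$. A $K$-automorphism of $\overline K\subset\mathbb C$ multiplies each $p(w)^\alpha$ by a root of unity $\zeta_w$, and
$$\sum_{w\in\mathcal Z^n}\zeta_w\,p(w)^\alpha=\sum_{w\in\mathcal Z^n}p(w)^\alpha .$$
Taking real parts shows that $\zeta_w=1$ whenever $p(w)>0$. So every $p(w)^{a/b}$ lies in $K$. Since $\gcd(a,b)=1$, so does every $p(w)^{1/b}$. Lemma 3 gives $b\mid q$, which is (a).

For irrational $\alpha$, the implication (b)⇒(a) is Part 2 of Lemma 3.

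**Reduction to finitely many polynomials.** A *pattern* is a family of words
$$u_0t_1^{n_1}u_1\cdots t_k^{n_k}u_k\qquad(n_1,\dots,n_k\ge1),$$
where $k\ge0$ and the $t_i$ are stable. Its matrices are the values of a Laurent polynomial map on a Zariski dense subset of $\Omega_{t_1}\times\dots\times\Omega_{t_k}$.

Splitting the exponents in Lemma 2 into small values and residue classes gives finitely many patterns. Let $\Phi_i$ be their maps, and let $S_i$ be the Zariski closure of the image of $\Phi_i$. Every $A_w$ lies in some $S_i$. Partition the words into classes $\mathcal W_i$ with $A_w\in S_i$ for $w\in\mathcal W_i$. Using separate variables $\xi$ and $\eta$, put
$$F_{ij}(\xi,\eta)=\mu^T\Phi_i(\xi)\Phi_j(\eta)\mathbf 1 .$$

**Claim 2.** *Let $P$ be an irreducible factor of a nonzero $F_{ij}$, with multiplicity $m$. Then some nonzero pumping polynomial has a zero of order $m$. In particular, $q\ne0$ and $q\mid m$.*

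*Proof.* Write $F_{ij}=P^mQ$, and choose a variable $y$ occurring in $P$. It belongs to one factor $\Omega_t$ of the domain, which we write as $\Omega_t\times\Omega^*$.

The set where $P=0$ and $Q\,\partial P/\partial y\ne0$ is nonempty, by the Nullstellensatz. Its projection to $\Omega^*$ is constructible. By the implicit function theorem, the projection contains a nonempty Euclidean open set, so it contains a nonempty Zariski open set. It therefore contains a point that comes from integer exponents.

Fixing those exponents turns $F_{ij}$ into a pumping polynomial with a zero of order exactly $m$. ∎

Call an irreducible factor *mixed* if it involves both a $\xi$ variable and an $\eta$ variable. We distinguish two cases.

**Case 1: no nonzero $F_{ij}$ has a mixed factor.** Each $F_{ij}$ is then a function of $\xi$ times a function of $\eta$. The vanishing of $2\times2$ minors passes to Zariski closures. So $p(uv)$ has rank at most one on each block $\mathcal W_i\times\mathcal W_j$, and the same holds for $p(uv)^\alpha$. Thus (b) holds for every real $\alpha>0$, and $q=0$ by Lemma 3.

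We show that the model is unambiguous. In each nonzero block choose $(u_{ij},v_{ij})$ with $p(u_{ij}v_{ij})\ne0$. Let $\mathcal V$ consist of the empty word and the $v_{ij}$. Take $v\in\mathcal V$, $z\in\mathcal Z$ and $u\in\mathcal W_i$, and suppose $zv\in\mathcal W_j$. If $p(uzv)\ne0$, then
$$p(uzv)=p(uv_{ij})\cdot\frac{p(u_{ij}zv)}{p(u_{ij}v_{ij})}.$$
The last factor takes finitely many values. By induction on the length of $u$, all nonzero $p(uv)$ with $v\in\mathcal V$ lie in one finitely generated group. The theorem of Bell and Smertnig now applies.

**Case 2: some nonzero $F_{ij}=P^mQ$ has a mixed factor $P$ of multiplicity $m$.** By Claim 2, $1\le q\le m$.

To bound $m$, let $\partial$ and $\partial'$ differentiate in a $\xi$ variable and an $\eta$ variable occurring in $P$. Modulo $P$,
$$\partial^k\partial'^{\,l}F_{ij}\equiv\begin{cases}0,&k+l<m,\\ m!\,(\partial P)^k(\partial'P)^l\,Q,&k+l=m.\end{cases}$$
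So the matrix $(\partial^k\partial'^{\,l}F_{ij})_{0\le k,l\le m}$ has nonzero determinant. Its rank is at most $d$, because $F_{ij}$ is a sum of $d$ products of a function of $\xi$ and a function of $\eta$. Hence $q\le m\le d-1$.

The model is not unambiguous. Otherwise, replacing each weight $c$ of an unambiguous representation by $|c|^\alpha$ would give (b) for all $\alpha$, and Lemma 3 would give $q=0$.

It remains to prove (a)⇒(b) in this case. By Claim 2, every $F_{ij}$ is a unit times $H_{ij}^{\,q}$, for some Laurent polynomial $H_{ij}$. The function $H_{ij}(\xi,\eta)$ has finite rank, say at most $r$. The unit is a function of $\xi$ times a function of $\eta$, and we may choose $q$-th roots of these two functions pointwise. So the hypothesis of Lemma 1, with $b=q$, holds for matrices in the images of $\Phi_i$ and $\Phi_j$.

The entrywise $q$-th power is a finite morphism, so it maps the $k\times k$ matrices of rank at most $r$ onto a Zariski closed set. The hypothesis therefore extends to $S_i$ and $S_j$.

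By Lemma 1, $p(uv)^{1/q}$ has finite rank on each of the finitely many blocks $\mathcal W_i\times\mathcal W_j$. Thus $p^{1/q}$ is recognizable, and so is $p^{a/q}$ for every positive integer $a$. ∎

### 3.5 Proof of Theorem 2

**Part 1.** If (1) holds with size at most $N$, all minors of size $N+1$ of the Hankel matrix vanish at $\alpha$. By Theorem 1, one of these minors is nonzero at the order $1/(2q)$. As a function of $\alpha$, it is a finite sum $\sum_kc_kx_k^\alpha$ with real $c_k$ and positive $x_k$. Such a sum has finitely many real zeros unless it vanishes identically.

**Almost every model has index 1.** In the setting of Part 2, take coordinates $\theta$ by omitting one entry of each probability vector. We work on the open set where all probabilities are positive. For almost every $\theta$, the coordinates are algebraically independent over $\mathbb Q$.

Fix such a $\theta$ and a symbol $z$. The $d^2$ entries of $A_z$ determine $d^2$ independent parameters rationally, so they are algebraically independent. Hence so are the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A_z$, and the word $z$ is stable.

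Write $p(z^n)=\sum_ic_i\lambda_i^n$ for $n\ge0$. The polynomial $p(zz)-p(z)^2$ is not identically zero in $\theta$, so it is nonzero at our point, and at least two $c_i$ are nonzero. The pumping polynomial $\sum_ic_iT_i$ therefore has simple zeros, and $q=1$. By Theorem 1, only irrational orders remain to be excluded in Part 2.

**A common setting for Parts 2 and 3.** We reduce both parts to one argument. It uses the following statement about a base field $k_0$ and a set of constants $C_0$:
$$y_1,\dots,y_k\ \ \mathbb Q\text{-linearly independent modulo }C_0\ \Longrightarrow\ \operatorname{trdeg}_{k_0}k_0(y_i,e^{y_i}:i\le k)\ge k. \tag{2}$$

For Part 3, we must prove (e)⇒(a) for irrational $\alpha$. Take $k_0=\mathbb Q$ and $C_0=\{0\}$. For real numbers $y_i$, statement (2) is then Schanuel's conjecture.

For Part 2, suppose that for some $N$ a non-null set of models of index 1 has an irrational order solvable with size at most $N$. By the proof of Part 1, each such order is a simple zero of some $\alpha$-derivative of some Hankel minor. By the implicit function theorem, these simple zeros lie on countably many graphs of analytic functions of $\theta$.

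So there are a ball $U$ and an analytic function $\alpha:U\to(0,\infty)$ whose value is irrational and solvable with size at most $N$ on a non-null set. All Hankel minors of size $N+1$ then vanish identically along the graph. Hence the functions $\theta\mapsto\mathsf{CP}_{\alpha(\theta)}(n)$ satisfy a linear recurrence over the fraction field of the analytic functions on $U$. We work in this field, with $k_0=C_0=\mathbb R$. Statement (2) is then a theorem of Ax [Ax71, Theorem 3].

In both settings $\alpha\notin\mathbb Q$, and some finitely generated extension $K$ of $k_0$ contains $\alpha$, all $p(w)$ and all $\mathsf{CP}_\alpha(n)$. Let $\tau=\operatorname{trdeg}_{k_0}K$. Let $L$ be the multiplicative group generated by the nonzero $p(w)$.

Multiplicatively independent elements of $L$ have logarithms that are linearly independent modulo $C_0$. This is clear for numbers. For functions, each $p(w)$ is a primitive polynomial in $\mathbb Z[\theta]$, as one sees by making all emission distributions equal. By Gauss's lemma, the only constant in $L$ is $1$.

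**The group $L$ has finite rank.** Let $x_1,\dots,x_k\in L$ be multiplicatively independent. By (2), some $e\ge k-\tau$ of their logarithms, say $\ell_1,\dots,\ell_e$, are algebraically independent over $K$. Since $\alpha\in K\setminus\mathbb Q$, the $2e$ elements $\ell_i,\alpha\ell_i$ are linearly independent over $\mathbb Q$ modulo $C_0$. Applying (2) to them gives
$$2e\le\tau+e+\operatorname{trdeg}_KK(x_1^\alpha,\dots,x_k^\alpha).$$
So the defect $k-\operatorname{trdeg}_KK(x_1^\alpha,\dots,x_k^\alpha)$ is at most $2\tau$.

Choose an independent tuple with maximal defect. Let $L_0\subset L$ consist of the elements that have a positive power in the group generated by this tuple. Let $K_0=K(x^\alpha:x\in L_0)$, which is algebraic over $K(x_1^\alpha,\dots,x_k^\alpha)$. By maximality, if $y_1,\dots,y_l\in L$ are multiplicatively independent modulo $L_0$, then the $y_i^\alpha$ are algebraically independent over $K_0$.

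Fix $n$. Since $L/L_0$ is torsion-free, we can choose such $y_i$ so that every nonzero $p(w)$ with $w\in\mathcal Z^n$ is an element of $L_0$ times a monomial in the $y_i$. Then $\mathsf{CP}_\alpha(n)$ is a Laurent polynomial in the $y_i^\alpha$ over $K_0$. No terms cancel, because all are positive. But $\mathsf{CP}_\alpha(n)\in K$, so only the constant monomial occurs. This holds for every $n$, so $L=L_0$.

**End of the proof.** The multiplicative group of a finitely generated field is the product of a finite group and a free abelian group. So if the nonzero word probabilities of a model generate a group of finite rank, that group is finitely generated. For each $b$, all $p(w)^{1/b}$ then lie in a finitely generated field. Lemma 3 gives $q=0$.

This proves Part 3. In Part 2, it gives $q=0$ at every $\theta\in U$, which contradicts $q=1$ almost everywhere. ∎

## 4 Conclusion

One integer, smaller than the number of states, decides which rational orders of an HMM have a finite-length matrix formula. Entrywise powers explain index $0$, and tensor powers cover all solvable rational orders at index $1$. Each larger index gives a further class of models. Several questions remain.

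- Can Schanuel's conjecture be removed from Part 3 of Theorem 2?
- What is the largest index with $d$ states? It lies between $\lfloor (d-1)/2\rfloor$ and $d-1$.
- Can a stationary model with invertible matrices $A_z$ have index at least $2$?
- Is there a similar classification for the entropy rate alone?

## Appendix A. Proof of Theorem 3

We build probabilities that are $q$-th powers of a quadratic form. The main point is to make them sum to one.

For $z=0,\dots,q$, let $e_z\in\mathbb R^2$ be the unit vector at angle $\theta_z=\pi(z-q/2)/(q+1)$. Let $e_z^\perp$ be a unit vector orthogonal to it. For $0<\delta<1$, define invertible maps on row vectors by
$$xL_z=\big(\langle x,e_z\rangle,\ \delta\langle x,e_z^\perp\rangle\big).$$
If $x$ has angle $\varphi$, then
$$|xL_z|^2=|x|^2\Big(\tfrac{1+\delta^2}2+\tfrac{1-\delta^2}2\cos2(\varphi-\theta_z)\Big).$$
The $q$-th power of the bracket is a trigonometric polynomial of degree $q$ in $2(\varphi-\theta_z)$. The $q+1$ angles $2\theta_z$ are equally spaced on the circle, so summing over $z$ leaves only the constant term. Thus, for some $\kappa>0$,
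$$\sum_z|xL_z|^{2q}=\kappa\,|x|^{2q}. \tag{3}$$

**The model.** All $\theta_z$ lie in $(-\pi/2,\pi/2)$. Choose $0<c<1$ so small that the vectors $f_\pm=(1,\pm c)$ have positive inner product with every $e_z$. Then choose $\delta$ so small that every $f_\pm L_z$ lies in the interior of the cone spanned by $f_+$ and $f_-$. In the coordinates $x=s_1f_++s_2f_-$, each $L_z$ is a positive matrix and $|x|^2$ has positive coefficients.

Let $m(x)$ be the row vector of the $2q+1$ monomials of degree $2q$ in $s_1,s_2$. Then
$$m(xL_z)=m(x)B_z,\qquad |x|^{2q}=m(x)y,$$
with positive matrices $B_z$ and a positive vector $y$. Identity (3) says that $\sum_zB_zy=\kappa y$.

Put $D=\operatorname{diag}(y)$ and $x_0=(1,0)$, and define
$$A_z=\kappa^{-1}D^{-1}B_zD,\qquad \mu^T=m(x_0)D .$$
Then $\sum_zA_z$ is stochastic, $\mu$ is a probability vector, and
$$p(w)=\kappa^{-|w|}\,|x_0L_w|^{2q}.$$

**Its index.** The function $p(w)^{1/q}=\kappa^{-|w|/q}|x_0L_w|^2$ is recognizable, by the action of the $L_z$ on the three quadratic monomials. By Theorem 1, $q$ divides the index.

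The map $L_0$ is invertible and positive in the basis $f_\pm$, so it has real eigenvalues $\lambda_1>|\lambda_2|>0$. Since $\theta_0\ne0$, the vector $x_0$ is not an eigenvector. Write $x_0=x_1+x_2$ with nonzero eigenvectors $x_1,x_2$. The word $t=00$ is stable, because all eigenvalues of $A_t$ are positive. With $\tau=(\lambda_2/\lambda_1)^2\in(0,1)$,
$$p(t^n)=(\kappa^{-2}\lambda_1^{4q})^n\,\big(|x_1|^2+2\langle x_1,x_2\rangle\tau^n+|x_2|^2\tau^{2n}\big)^q .$$
By the strict Cauchy–Schwarz inequality, the quadratic in $\tau^n$ has two distinct non-real roots. The sequence $\tau^n$ is a nonconstant monomial on $\Omega_t$, hence a submersion onto $\mathbb C^*$. So this pumping polynomial has zeros of order exactly $q$, and the index is $q$. ∎

## Appendix B. Proof of Theorem 4

Integer orders are solvable by [BS17], so let $\alpha$ be a non-integer. Code states and symbols by $\pm1$, and put $r=1-2\delta$ and $s=1-2\epsilon$. Let $m(u)$ be the conditional mean of the last hidden state given the output $u$, with $m(u)=0$ for the empty word. Write $\bar v$ for the reversal of $v$. Bayes' rule and reversibility give
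$$m(uz)=\frac{r\,m(u)+sz}{1+rsz\,m(u)},\qquad p(u\bar v)=p(u)\,p(v)\,\big(1+r\,m(u)m(v)\big).$$

Let $\nu_i$ be the measure that places mass $p(u)^\alpha$ at $m(u)$ for each word $u$ of length $i$. It is symmetric about $0$. Expanding the second identity by the binomial series gives $\mathsf{CP}_\alpha(i+j)=\langle\nu_i,\nu_j\rangle$, where
$$\langle\nu,\nu'\rangle=\sum_{k\ge0}\binom\alpha{2k}r^{2k}\int x^{2k}\,d\nu\int x^{2k}\,d\nu' .$$

The rightmost atom of $\nu_i$ is the $i$-th iterate at $0$ of the map $x\mapsto(|r|x+s)/(1+|r|sx)$. This map is strictly increasing and sends $0$ to $s>0$, so the iterates increase strictly. Hence the $\nu_i$ are linearly independent.

In their span, the signed measures whose moments of order at most $\alpha$ vanish form a subspace of infinite dimension. For $2k>\alpha$, the coefficients $\binom\alpha{2k}r^{2k}$ are nonzero and all have the same sign. A nonzero symmetric signed measure with finite support has a nonzero even moment. The form is therefore definite on this subspace.

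So the Hankel matrix $(\mathsf{CP}_\alpha(i+j))$ has infinite rank, and $\alpha$ is not solvable. ∎
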